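# One Stabilizing Control for All Convex Costs: The Sharp $\sqrt n$ Factor for Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost-parametrized stabilizers let the user pick a convex running cost $\gamma$ and return a different controller for each pick. We determine how much this choice can matter in *direct* optimal control of a linear time-invariant plant of order $n$, under the standard LQR assumptions. The cost is $\int\gamma(|z|)\,dt$ with $z=(Hx,u)$, so $H=0$ gives a pure control cost. A control is called $M$-optimal if, after $z$ is divided by $M$, it costs no more than the optimum.

We prove that from every initial state, one stabilizing control is $O(\sqrt n)$-optimal for all convex costs at once, and that the order $\sqrt n$ cannot be improved. This control is planned from the initial state; we do not claim that it is a static feedback. Nonlinear dependence on the initial state is essential: on some plants, every linear controller loses a factor of order $n$. For costs whose expander lies in the sector $[p,p/(p-1)]$, with $1<p\le2$, the best worst-case factor is $n^{1/p-1/2+o(1)}$, and the LQR feedback attains it.

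## 1. Introduction

**Background.** Krstić and Bhan [1] turn Sontag's formula [2] into a family indexed by a convex control cost $\gamma$. Each $\gamma$ determines an *expander* $\kappa$, the inverse of $s\mapsto s-\gamma(s)/\gamma'(s)$, which reshapes a nominal feedback. The resulting law minimizes $\int[q(x)+r(x)\gamma(|u|)]\,dt$. Since $q$ and $r$ come out of the design, they call it half-direct optimal.

The premise of such a family is that different costs call for different controllers. The extreme cases support it: minimum-fuel controls are impulsive, while minimum-peak controls are bang-bang. But half-direct optimality cannot measure the difference, because the weight $r$ changes with $\gamma$. For that, one must compare with the direct optimum, in which no part of the cost is left to the design.

**This paper's aim and results.** We ask how much is lost by choosing the control *before the cost is known*. For linear time-invariant plants satisfying the standard LQR assumptions, the loss is bounded in terms of the order $n$ alone. Pole locations, conditioning, and the numbers of inputs and outputs do not enter. With the loss measured as a factor on the signal inside $\gamma$, the worst cases are as follows.

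| Costs to be served at once | Controllers allowed | Worst-case factor |
|---|---|---|
| All convex costs | Arbitrary | Of order $\sqrt n$ |
| All convex costs | Linear | Between $\lfloor n/2\rfloor/4$ and $O(n\log 2n)$ |
| Expander in the sector $[p,\frac p{p-1}]$ | Arbitrary, or LQR alone | $n^{1/p-1/2+o(1)}$ |

**Related literature.** Inverse optimality goes back to Kalman [3], and was tied to control Lyapunov functions by Freeman and Kokotović [4]. Expanders were introduced in [5]. Recent work on direct problems includes smooth near-optimal feedback [6] and non-quadratic convex costs for linear plants [7]. These works treat one cost at a time.

Simultaneous optimization of all convex costs is known in network flows [8] and, in approximate form, in resource allocation [9]. We know of no earlier bound of order $\sqrt n$ for stabilization.

Our proof borrows several ideas from interpolation theory. Proposition 1 is a $K$-closedness estimate in the sense of Pisier [10]. Bourgain [11] introduced Calderón–Zygmund decompositions for such estimates. We adapt the multi-frequency decomposition of Nazarov, Oberlin and Thiele [12], which rests on an inequality of Borwein and Erdélyi [13]. The passage from two norms to all costs is a form of Brudnyi–Krugljak $K$-divisibility; see [14]. The decomposition needs room on both sides of each interval, so it fails at the initial time. A pole-shifting filter handles that point without a logarithmic loss.

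**Paper's specific contributions.**

- *One control for all costs.* Theorem 1 gives the factor $O(\sqrt n)$ against every direct optimum simultaneously.
- *LQR outside its own cost.* Theorem 2 bounds the loss of LQR in terms of the sector containing the expander.
- *Lower bounds.* Theorem 3 shows that these exponents are sharp, and separates linear from nonlinear controllers, already for one input and no state cost.

**Organization of the paper.** Section 2 sets up the problem. Sections 3 and 4 state the results, and Sections 5 and 6 prove them.

## 2. Cost Families and Their Expanders

Consider
$$\dot x=Ax+Bu,\qquad z=(Hx,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$

**Assumption 1.** The pair $(A,B)$ is stabilizable, and $(H,A)$ has no unobservable eigenvalue on the imaginary axis.

A control is *admissible* from $x_0$ if it is measurable, locally bounded, and drives $x(t)$ to zero as $t\to\infty$. Let $\Gamma$ be the set of convex functions $\gamma:[0,\infty)\to[0,\infty)$ with $\gamma(0)=0$. The direct optimum is
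$$J^*_\gamma(x_0)=\inf_{u\text{ admissible}}\int_0^\infty\gamma(|z|)\,dt .$$
An admissible control is **$M$-optimal for $\gamma$** if
$$\int_0^\infty\gamma\big(|z|/M\big)\,dt\le J^*_\gamma(x_0). \tag{2}$$
For $\gamma(s)=s^p$, this says that $\|z\|_p$ is at most $M$ times its infimum.

For $1<p\le2$, put $p'=p/(p-1)$. Let $\Gamma_p$ consist of the $\gamma\in\Gamma$ that are positive and $C^1$ on $(0,\infty)$ and satisfy
$$p\le s\gamma'(s)/\gamma(s)\le p'. \tag{3}$$
The map $\theta\mapsto\theta/(\theta-1)$ takes $[p,p']$ onto itself. Hence, for the costs considered in [1], condition (3) is equivalent to
$$ps\le\kappa(s)\le p's.$$
The case $p=2$ is Sontag's expander $\kappa(s)=2s$.

**Example 1 (Doubling serves every cost in dimension one).** Consider $\dot x=f(x)+g(x)u$ on $x>0$, with $f,g$ smooth and positive there, and take $z=u$. Put $s_0=f/g$. Along any trajectory, convexity gives
$$\gamma(|u|)\ge\frac{\gamma(s_0)}{s_0}(|u|-s_0)\ge-\frac{\gamma(s_0)}{f}\dot x.$$
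Thus $J_\gamma^*(x_0)\ge\int_0^{x_0}\gamma(s_0)/f\,dx$. This integral equals $\int\gamma(|u|/2)\,dt$ under the feedback $u=-2s_0$. That feedback is therefore $2$-optimal for every $\gamma\in\Gamma$. △

Under Assumption 1, the Riccati equation
$$A^TP+PA-PBB^TP+H^TH=0$$
has a stabilizing solution. Put $K=B^TP$, and let $z^{\rm LQ}$ be the output under $u=-Kx$. For $u=-Kx+v$ with $v\in L^2(0,\infty)$,
$$z=z^{\rm LQ}+Gv,\qquad \|z\|_2^2=x_0^TPx_0+\|v\|_2^2,$$
where $G$ is a stable transfer matrix. Consequently $G^*G=I$ on the imaginary axis. Define
$$\mathcal N=\{Gv:v\in L^2(0,\infty)\},\qquad \mathcal Z=z^{\rm LQ}+\mathcal N .$$
The subspace $\mathcal N$ is closed and is orthogonal to every LQR output.

It suffices to verify (2) against outputs in $\mathcal Z$. Indeed, switching an admissible control to $-Kx$ at time $T$ gives an output in $\mathcal Z$, and the cost incurred after $T$ tends to zero as $T\to\infty$.

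## 3. One Stabilizing Control for All Costs

**Theorem 1 (Simultaneous direct near-optimality).** *There is an absolute constant $C$ with the following property. For every plant (1) satisfying Assumption 1 and every $x_0$, there is an admissible control whose output lies in $L^1\cap L^\infty$ and satisfies*
$$\boxed{\int_0^\infty\gamma\Big(\frac{|z(t)|}{C\sqrt n}\Big)dt\le J^*_\gamma(x_0)\qquad\text{for all }\gamma\in\Gamma.}$$

For $H=0$, one control thus has fuel, peak, and every intermediate $L^p$ norm within $C\sqrt n$ of the respective optimum.

*Separate state and control costs.* Every $\gamma\in\Gamma$ satisfies
$$\gamma(|z|/\sqrt2)\le\gamma(|Hx|)+\gamma(|u|)\le\gamma(\sqrt2|z|).$$
The theorem therefore also holds for the running cost $\gamma(|Hx|)+\gamma(|u|)$, with $C$ doubled.

*Implementation.* The theorem provides a trajectory $(\bar x,\bar u)$ for each initial state. The law $u=\bar u-K(x-\bar x)$ tracks it with exponentially stable error dynamics.

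**Example 2 (Time invariance is needed).** Steer $\dot x=u/t$ from $x(1)=-1$ to $x(e^L)=0$. The infimal fuel is $1$ and the minimal peak is $1/L$. If $\|u\|_1\le M$ and $\|u\|_\infty\le M/L$, then
$$1\le\int\frac{|u|}t\,dt\le\frac ML\ln(1+L).$$
So $M$ is unbounded as $L\to\infty$, although the state is scalar. △

## 4. Linear Feedback and Lower Bounds

**Theorem 2 (LQR under non-quadratic costs).** *Under Assumption 1, the feedback $u=-Kx$ is, from every initial state,*

1. *$C_{p,\varepsilon}\,n^{1/p-1/2+\varepsilon}$-optimal for all $\gamma\in\Gamma_p$, for each $1<p\le2$ and $\varepsilon>0$;*
2. *$Cn\log(2n)$-optimal for all $\gamma\in\Gamma$.*

*Here $C$ is absolute, and $C_{p,\varepsilon}$ depends only on $p$ and $\varepsilon$.*

By a *linear controller* we mean any linear map from initial states to admissible controls. This covers static, time-varying, and dynamic linear feedback, the last with zero initial controller state.

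**Theorem 3 (Lower bounds).** *There is an absolute $c>0$ such that, for every $n\ge2$, each statement below holds for some single-input plant of order $n$ with $H=0$ that satisfies Assumption 1.*

1. *There is an initial state from which, for each $1<p\le2$, any control that is $M$-optimal for both $s^p$ and $s^{p'}$ has $M\ge cn^{1/p-1/2}$. In particular, $M$-optimality for all of $\Gamma$ requires $M\ge c\sqrt n$.*
2. *Any linear controller that is $M$-optimal from all initial states, for all costs $s^p$ with $1<p<\infty$, has $M\ge\lfloor n/2\rfloor/4$.*

Thus LQR has the best possible exponent when the expander is confined to a fixed sector $[p,p']$. Over all costs, only nonlinear controllers have it.

## 5. Proof of Theorem 1

We write $\lesssim$ for inequality up to an absolute constant. Signals belong to $L^2(0,\infty)$ and are extended by zero to negative times. Orthogonal complements are taken in $L^2(0,\infty)$. Transfer functions act as Fourier multipliers, and $1_+$ denotes restriction to $t\ge0$. Throughout, $\mathcal M$ stands for either $\mathcal N$ or $\mathcal N^\perp$.

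The main task is to merge an output that is small in $L^1$ with one that is small in $L^\infty$. We first flatten tall spikes away from $t=0$, and then those at $t=0$.

### 5.1. Flattening on an interval

Let $\mathcal E$ be the space of functions $(H\xi,-B^T\pi)$ on $\mathbb R$, where
$$\dot\xi=A\xi-BB^T\pi,\qquad\dot\pi=-A^T\pi-H^TH\xi. \tag{4}$$
It is translation invariant and has dimension at most $2n$. For a bounded interval $J=(t_0,t_1)\subset(0,\infty)$, let $P_J$ be the orthogonal projection of $L^2(J)$ onto $\mathcal E|_J$.

**Lemma 1.** *If $y\in\mathcal M$, then $1_J(y-P_Jy)\in\mathcal M$. Moreover, for every signal $a$,*
$$\|P_Ja\|_2\le\sqrt{2n}\int_J|a(t)|\operatorname{dist}(t,\partial J)^{-1/2}dt. \tag{5}$$

*Proof.* Let $\mathcal N_J\subset\mathcal N$ be the closed subspace of outputs of trajectories whose state and input vanish outside $J$. Given $y\in\mathcal N$, subtract from $y|_J$ its projection onto $\mathcal N_J$. The remainder $e=(H\xi,\upsilon)$ is the output of a trajectory on $J$, and $e\perp\mathcal N_J$.

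Let $\pi$ solve the second equation of (4). For any trajectory $(x,u)$ with $x(t_0)=0$, integration by parts gives
$$\int_J(H\xi\cdot Hx+\upsilon\cdot u)\,dt=-\pi(t_1)\cdot x(t_1)+\int_J(\upsilon+B^T\pi)\cdot u\,dt .$$
The left side vanishes whenever $x(t_1)=0$, so it equals $-\eta\cdot x(t_1)$ for some $\eta\in\mathbb R^n$. Choosing $\pi(t_1)=\eta$ gives $\upsilon=-B^T\pi$, so $e\in\mathcal E|_J$.

The same identity shows that $\mathcal E|_J\perp\mathcal N_J$. Hence $e=P_Jy$, which proves the first claim for $\mathcal N$. The operator $y\mapsto1_J(y-P_Jy)$ is self-adjoint, so it also preserves $\mathcal N^\perp$.

For (5), fix $t\in J$ and put $d=\operatorname{dist}(t,\partial J)$. Let $\phi_i$ be an orthonormal basis of $\mathcal E|_{[0,d]}$. For $e\in\mathcal E$ and $s\in[0,d]$, expand the translate $e(\cdot+t-s)$ in this basis and evaluate at $s$. This gives
$$|e(t)|^2\le\|e\|_{L^2(J)}^2\sum_i|\phi_i(s)|^2.$$
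Averaging over $s$ yields $|e(t)|^2\le(2n/d)\|e\|^2_{L^2(J)}$, an inequality of the type in [13]. Estimate (5) follows by duality. ∎

### 5.2. Flattening at the initial time

Let $\Delta(s)=\det(sI-A+BK)$, and define
$$h(s)=\frac{\Delta(s)}{\Delta(s+1)},\qquad S=h^2.$$
The filter $S$ is close to one at most frequencies, yet it suppresses the long tails of $G$.

We use Bernstein's inequality for rational functions, in its half-plane form (see [15]). Suppose $\psi$ is proper, has denominator $\prod_i(s+\nu_i)$ with $\operatorname{Re}\nu_i>0$, and satisfies $|\psi|\le1$ on the imaginary axis. Then
$$|\psi'(j\omega)|\le\sum_i\frac{2\operatorname{Re}\nu_i}{|j\omega+\nu_i|^2}. \tag{6}$$

**Lemma 2.** *On the imaginary axis, $|S|\le1$ and $\frac1{2\pi}\int|1-S|^2d\omega\le2n$.*

*Further, let $y$ be supported in $[0,2]$, and suppose $|\hat y|\le n^{-1/2}+|\hat e|$ for some $e\in L^2$. Then, for each $\Psi\in\{S,\bar S,SG,\bar SG\}$,*
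$$\|\Psi y\|_{L^1(4,\infty)}\lesssim1+\|e\|_2. \tag{7}$$

*Proof.* Write $\Delta(s)=\prod_i(s+\mu_i)$, with $\sigma_i=\operatorname{Re}\mu_i>0$, and put
$$\varphi(\omega)=\sum_i\frac{2(\sigma_i+1)}{|j\omega+\mu_i+1|^2},\qquad\text{so that}\quad\int\varphi\,d\omega=2\pi n .$$
Then
$$|h(j\omega)|^2=\prod_i\Big(1-\frac{2\sigma_i+1}{|j\omega+\mu_i+1|^2}\Big)\le\exp(-\varphi/2).$$
In particular, $|S|\le1$ and $|1-S|^2\le2\operatorname{Re}(1-S)$. The function $1-S$ is stable, and $s(1-S(s))\to2n$ at infinity. Hence $\int\operatorname{Re}(1-S)\,d\omega=2\pi n$, which proves the first claim.

Both $h$ and $hG$ are proper, bounded by one, and have denominator $\Delta(s+1)$. Apply (6) to $h$ and to $\xi^*hG\eta$ for unit vectors $\xi,\eta$. This gives $|h'|\le\varphi$ and $\|(hG)'\|\le\varphi$, hence $|h|\|G'\|\le2\varphi$. For each of the four multipliers, therefore,
$$\|\Psi'\|\le4\varphi|h|\le4\varphi\exp(-\varphi/4)\le\min\{6,4\varphi\}.$$
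So $\|\Psi'\|_\infty\lesssim1$ and $\|\Psi'\|_2\lesssim\sqrt n$.

Fix a smooth $\chi$ supported in $[-\frac12,\frac12]$ with $\chi(0)=1$. Multiplying the kernel of $\Psi$ by $\chi(t/T)$ gives the multiplier
$$\Psi_T(\omega)=\frac1{2\pi}\int\Psi(\omega-\nu/T)\hat\chi(\nu)\,d\nu .$$
It satisfies $\|\Psi-\Psi_T\|_r\lesssim\|\Psi'\|_r/T$ for $r=2,\infty$. If $T\ge4$, then $\Psi_Ty$ vanishes after time $T$. Plancherel's theorem gives
$$\|\Psi y\|_{L^2(T,\infty)}\lesssim n^{-1/2}\|\Psi-\Psi_T\|_2+\|\Psi-\Psi_T\|_\infty\|e\|_2\lesssim\frac{1+\|e\|_2}T .$$
Now apply Cauchy–Schwarz on $[T,2T]$ and sum over $T=4,8,16,\dots$ to obtain (7). ∎

**Lemma 3.** *Suppose $a+b+b_2\in\mathcal M$, where $a$ is supported in $[0,2]$ and*
$$\|a\|_1\le n^{-1/2},\qquad\|b\|_\infty\le1,\qquad\|b_2\|_2\lesssim1.$$
*Then there is a $w$ with $a-w\in\mathcal M$ and $\|w\|_1+\|w\|_2\lesssim1$.*

*Proof.* Set $R=S$ if $\mathcal M=\mathcal N$, and $R=1_+\bar S$ if $\mathcal M=\mathcal N^\perp$. These two operators are adjoint contractions on $L^2(0,\infty)$. Since $SG=GS$, in both cases $R$ preserves $\mathcal M$ and $R^*$ preserves $\mathcal M^\perp$. Lemma 2 gives $\|(I-R)a\|_2\le\sqrt2$. Together with (7), this gives $\|(I-R)a\|_1\lesssim1$.

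Let $e$ be the projection of $a$ onto $\mathcal M^\perp$. The projection of $a$ onto $\mathcal N$ is $Gv$, where $v=1_+G^*a$. Since $G^*$ is anticausal, $v$ is supported in $[0,2]$.

Either $e=a-Gv$ or $e=Gv$. In both cases, $G^*G=I$ implies $|\hat v|\le n^{-1/2}+|\hat e|$. Apply (7) to $a$ and $v$ on $(4,\infty)$, and Cauchy–Schwarz on $[0,4]$. We obtain
$$\|Re\|_1+\|R^*e\|_1\lesssim1+\|e\|_2. \tag{8}$$

Because $R^*e$ is orthogonal to $a+b+b_2$,
$$\|e\|_2^2=\langle e,a\rangle=\langle e,(I-R)a\rangle-\langle R^*e,b+b_2\rangle\lesssim1+\|e\|_2.$$
Thus $\|e\|_2\lesssim1$. The signal $w=(I-R)a+Re$ has the required bounds, and $a-w=R(a-e)\in\mathcal M$. ∎

### 5.3. Merging two norms

**Lemma 4.** *Suppose $a+b\in\mathcal M$, with $\|a\|_1\le n^{-1/2}$ and $\|b\|_\infty\le1$. Then there is a $w$ with $a-w\in\mathcal M$ and $\|w\|_1+\|w\|_2\lesssim1$.*

*Proof.* Let $\Omega\subset\mathbb R$ be the union of the open intervals on which the average of $|a|$ exceeds $n^{-1/2}$. The maximal inequality gives $|\Omega|\le2$. Outside $\Omega$, we have $|a|\le n^{-1/2}$ almost everywhere.

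Let $J\subset(0,\infty)$ be a component of $\Omega$. Its endpoints are not in $\Omega$, so $|a|$ has average at most $n^{-1/2}$ on every interval adjacent to either endpoint. Integrating by parts on each half of $J$ in (5) gives
$$\|P_Ja\|_2\le\sqrt{2n}\cdot2n^{-1/2}\int_0^{|J|/2}s^{-1/2}ds=4|J|^{1/2}.$$
Put $w_J=1_J(P_Ja+P_Jb-b)$. Then $\|w_J\|_2\le5|J|^{1/2}$ and $\|w_J\|_1\le5|J|$. By Lemma 1 applied to $a+b$, we have $1_Ja-w_J\in\mathcal M$.

Summing over these components, define
$$w_1=1_{\Omega^c}a+\sum_Jw_J .$$
The supports are disjoint, so $\|w_1\|_1+\|w_1\|_2\lesssim1$.

Let $a_0$ be the restriction of $a$ to the component of $\Omega$ containing zero, or $a_0=0$ if there is none. It is supported in $[0,2]$. Since $\mathcal M$ is closed, $a-a_0-w_1\in\mathcal M$, and hence $a_0+b+w_1\in\mathcal M$. Lemma 3 supplies $w_0$ with $a_0-w_0\in\mathcal M$. Take $w=w_0+w_1$. ∎

Applying Lemma 4 to both $\mathcal N$ and $\mathcal N^\perp$ now upgrades the $L^2$ bound to an $L^\infty$ bound.

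**Proposition 1.** *There is an absolute $C_0$ with the following property. If $a+b\in\mathcal N$, $\|a\|_1\le\alpha$ and $\|b\|_\infty\le\beta$, where $\alpha,\beta>0$, then there is a $w$ such that*
$$a-w\in\mathcal N,\qquad\|w\|_1\le C_0\sqrt n\,\alpha,\qquad\|w\|_\infty\le C_0\sqrt n\,\beta .$$

*Proof.* Rescaling time replaces $(A,B)$ by a positive multiple and preserves Assumption 1. Rescaling amplitude as well, we may take $\alpha=n^{-1/2}$ and $\beta=1$. Let
$$\mathcal K=\{w:\|w\|_1\le1,\ \|w\|_\infty\le\sqrt n\}.$$
This set is convex and weakly compact in $L^2$, so $C_0\mathcal K+\mathcal N$ is closed and convex. If it does not contain $a$, there is a nonzero $f\in\mathcal N^\perp$ with
$$\langle f,a\rangle>C_0\sup_{w\in\mathcal K}\langle f,w\rangle. \tag{9}$$

Choose a set of measure $n^{-1/2}$ on which $|f|$ takes its largest values. Let $f_1$ be the restriction of $f$ to this set, and let $f_\infty=f-f_1$. Normalize so that $\|f_1\|_1=n^{-1/2}$. Then $\|f_\infty\|_\infty\le1$, and the supremum in (9) is at least one.

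Lemma 4 gives signals $w$ and $g$, bounded in $L^1$ and $L^2$ by an absolute constant, such that
$$a-w\in\mathcal N,\qquad f_1-g\in\mathcal N^\perp.$$
Also $b+w\in\mathcal N$. Therefore
$$\langle f,a\rangle=\langle f,w\rangle=-\langle f_1-g,b\rangle+\langle g,w\rangle+\langle f_\infty,w\rangle\lesssim1.$$
This contradicts (9) when $C_0$ is large enough. ∎

### 5.4. From two norms to all costs

*Proof of Theorem 1.* Put $M=C_0\sqrt n$. Call a pair $(\lambda,\alpha)\in[0,\infty)^2$ *attainable* if some $\tilde z\in\mathcal Z$ satisfies $\int(|\tilde z|-\lambda)_+dt\le\alpha$. By radial truncation, this is equivalent to having $\tilde z=a+b$ with $\|a\|_1\le\alpha$ and $\|b\|_\infty\le\lambda$. The pairs $(0,\|z^{\rm LQ}\|_1)$ and $(\|z^{\rm LQ}\|_\infty,0)$ are attainable.

We claim that a single $z\in\mathcal Z$ satisfies
$$\int(|z|-8M\lambda)_+dt\le8M\alpha\qquad\text{for every attainable }(\lambda,\alpha). \tag{10}$$
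Each constraint defines a closed convex subset of $L^2$. The two LQR pairs bound $z$ in $L^1$ and $L^\infty$, hence in $L^2$. By weak compactness, it is enough to treat a finite list of pairs containing these two.

Round every nonzero coordinate in the list up to the nearest integer power of two. Keep only the pairs that are minimal in the coordinatewise order. They can be arranged as
$$0=\lambda_0<\dots<\lambda_N,\qquad\alpha_0>\dots>\alpha_N=0,$$
with $\lambda_{k+1}\ge2\lambda_k$ and $\alpha_{k+1}\le\alpha_k/2$. Choose corresponding outputs $a_k+b_k\in\mathcal Z$. Note that $b_0=0$ and $a_N=0$.

Consecutive outputs differ by an element of $\mathcal N$. For $0\le k<N$, Proposition 1 therefore gives $w_k$ with
$$a_k-a_{k+1}-w_k\in\mathcal N,\qquad\|w_k\|_1\le2M\alpha_k,\qquad\|w_k\|_\infty\le2M\lambda_{k+1}.$$
The sum $z=\sum_kw_k$ differs from $a_0\in\mathcal Z$ by an element of $\mathcal N$, so $z\in\mathcal Z$.

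For a pair $(\lambda,\alpha)$ of the original list, choose $k$ with $\lambda_k\le2\lambda$ and $\alpha_k\le2\alpha$. Summing geometric series,
$$\Big\|\sum_{i<k}w_i\Big\|_\infty\le8M\lambda,\qquad\Big\|\sum_{i\ge k}w_i\Big\|_1\le8M\alpha .$$
This proves (10). Since $z$ is bounded and belongs to $\mathcal Z$, its control is admissible.

Finally, each $\gamma\in\Gamma$ can be written as
$$\gamma(s)=\int_{[0,\infty)}(s-\lambda)_+\,d\mu(\lambda) \tag{11}$$
for a positive measure $\mu$. Fix $\tilde z\in\mathcal Z$, take $\alpha=\int(|\tilde z|-\lambda)_+dt$ in (10) whenever this is finite, and integrate against $\mu$. This gives $\int\gamma(|z|/(8M))\,dt\le\int\gamma(|\tilde z|)\,dt$, so the theorem holds with $C=8C_0$. ∎

## 6. Proofs of Theorems 2 and 3

### 6.1. Proof of Theorem 2

Let $\Pi$ be the orthogonal projection onto the space of all LQR outputs, which we may assume is nonzero. Then $z^{\rm LQ}=\Pi\tilde z$ for every $\tilde z\in\mathcal Z$.

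*A tail estimate.* In an orthonormal basis, this space is $\{Le^{Ft}\xi\}$, where $F$ is Hurwitz of order at most $n$ and
$$F+F^T+L^TL=0.$$
Both Gramians of $g(t)=Le^{Ft}L^T$ equal the identity. The same equation shows that $I-\hat g$ is unitary on the imaginary axis, so $\|\hat g\|_\infty\le2$. Using Frobenius norms, define
$$\rho(T)=\|g\|_{L^2(T,\infty)}=\|Le^{FT}\|_{\rm F}=\|e^{FT}L^T\|_{\rm F}.$$
This function is nonincreasing, and $\int_0^\infty\rho^2dt\le n$. Hence
$$\rho(T)^2\le n/T,\qquad\|g(2t)\|_{\rm F}\le\rho(t)^2\le n/t. \tag{12}$$

We claim that, uniformly in $t$ and $\omega$,
$$\Big\|\int_t^\infty g(r)e^{-j\omega r}dr\Big\|\lesssim\log2n. \tag{13}$$
Since $\|\hat g\|_\infty\le2$, it suffices to bound the integral over $[0,t]$. Replace the indicator of $[-t,t]$ by the trapezoid that equals one there and falls to zero over a further length $t/n$. By (12), the error is at most $2$. The Fourier transform of the trapezoid has $L^1$ norm $\lesssim\log2n$, which proves (13).

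The Gramian identity gives
$$(\Pi a)(s)=\int_0^\infty g(s+r)y(r)\,dr,\qquad y(r)=\int_0^\infty g(r+t)^Ta(t)\,dt\quad(r\ge0).$$
By (13), $\|\hat y\|_\infty\lesssim\log(2n)\|a\|_1$. For $s\ge T$, only the values of $g$ after time $T$ enter the first integral. Plancherel's theorem yields
$$\|\Pi a\|_{L^2(T,\infty)}\lesssim\log(2n)\,\rho(T)\,\|a\|_1. \tag{14}$$

*Part (1).* Put $W=\sqrt n\log2n$. By (12), (14) and Chebyshev's inequality,
$$|\{|\Pi a|>\lambda\}|\lesssim\inf_{T>0}\Big(T+\frac{W^2\|a\|_1^2}{T\lambda^2}\Big)=\frac{2W\|a\|_1}\lambda .$$
Fix $1<r<p$. Since $\Pi$ is a self-adjoint contraction on $L^2$, Marcinkiewicz interpolation and duality bound its norms on $L^r$ and $L^{r'}$ by $M=C_rW^{2/r-1}$. Splitting $\tilde z$ at height $\lambda$ gives
$$|\{|\Pi\tilde z|>2M\lambda\}|\le\lambda^{-r}\int_{|\tilde z|>\lambda}|\tilde z|^rdt+\lambda^{-r'}\int_{|\tilde z|\le\lambda}|\tilde z|^{r'}dt.$$
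By (3), $\gamma(s)/s^p$ is nondecreasing and $\gamma(s)/s^{p'}$ is nonincreasing. Multiply by $\gamma'(\lambda)\le p'\gamma(\lambda)/\lambda$ and integrate in $\lambda$:
$$\int\gamma\Big(\frac{|\Pi\tilde z|}{2M}\Big)dt\le p'\Big(\frac1{p-r}+\frac1{r'-p'}\Big)\int\gamma(|\tilde z|)\,dt.$$
Convexity absorbs the constant on the right into $M$. Taking $r$ close enough to $p$ proves part (1).

*Part (2).* We use a dyadic variant of the estimate behind the peak-to-RMS gain comparison of [16]. By (12) and monotonicity,
$$\sqrt T\,\|g\|_{L^2(2T,4T)}\lesssim T\rho(T)^2\lesssim\int_{T/2}^T\rho^2dt.$$
Bound $\rho(2^k)$ by $\sum_{i\ge k}\|g\|_{L^2(2^i,2^{i+1})}$ and interchange the sums. This gives $\sum_{k\in\mathbb Z}2^{k/2}\rho(2^k)\lesssim n$.

With (14) and Cauchy–Schwarz on dyadic intervals, it follows that $\Pi$ has $L^1$ norm $M\lesssim n\log2n$. By symmetry of its kernel, its $L^\infty$ norm is the same. Radial truncation of $\tilde z$ now gives
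$$\int(|\Pi\tilde z|-M\lambda)_+dt\le M\int(|\tilde z|-\lambda)_+dt,$$
and (11) finishes the proof. ∎

### 6.2. Proof of Theorem 3

Both examples have modal form $\dot x_\lambda=\lambda x_\lambda+u$, with distinct unstable eigenvalues in conjugate pairs. Stable uncontrolled states are added to make the order exactly $n$. An admissible control has the moments
$$\int_0^\infty u(t)e^{-\lambda t}dt=-x_\lambda(0).$$
Conversely, any bounded, compactly supported control with these moments is admissible. Put $N=\lfloor n/2\rfloor$.

*Part (1).* We may assume $N\ge400$. For smaller $N$, decrease $c$ and use $M\ge1$ for a plant with one unstable mode.

The Rudin–Shapiro signs $r_k=\pm1$ satisfy $|\sum_{k=1}^Nr_ke^{jkt}|\le5\sqrt N$ for all $t$ [17]. Take the eigenvalues $1\pm jk$ for those $k\le N$ with $r_k=1$. Choose $x_0$ so that all required moments equal one.

Let
$$\mathcal F_N(t)=1+2\sum_{k=1}^N\Big(1-\frac k{N+1}\Big)\cos kt$$
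be the Fejér kernel. The following controls, restricted to $[0,2\pi]$, both have the required moments:
$$u_1=\frac{e^t}{2\pi}(2\mathcal F_{2N+1}-\mathcal F_N),\qquad u_2=\frac{e^t}\pi\sum_{k=1}^Nr_k\cos kt .$$
They satisfy $\|u_1\|_p\lesssim N^{1/p'}$ and $\|u_2\|_{p'}\lesssim\sqrt N$. A control $u$ that is $M$-optimal for both costs therefore has
$$\|u\|_p\lesssim MN^{1/p'},\qquad\|u\|_{p'}\lesssim M\sqrt N .$$

The function
$$f(t)=e^{-t}\sum_{k=1}^N(1+r_k)\Big(1-\frac k{N+1}\Big)\cos kt$$
is a combination of the exponentials $e^{-\lambda t}$ of the plant. Fejér summation does not increase the supremum norm, so
$$\int fu\,dt=f(0)\ge N/2-5\sqrt N\ge N/4 .$$
For the same reason, $f=\frac12e^{-t}\mathcal F_N+f_2$ with $|f_2|\le6\sqrt Ne^{-t}$. Since $\|e^{-t}\mathcal F_N\|_p\lesssim N^{1/p'}$, Hölder's inequality gives
$$N\lesssim N^{1/p'}\|u\|_{p'}+\sqrt N\|u\|_p\lesssim MN^{1/p'+1/2}.$$
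Thus $M\gtrsim N^{1/p-1/2}$, uniformly in $p$. Letting $p\downarrow1$ gives the last assertion of part (1).

*Part (2).* Take the eigenvalues $\lambda_k=\sigma_k+jk$ for $k=\pm1,\dots,\pm N$, where $\sigma_k=\delta^{|k|}$ and $\delta\in(0,1)$ will be chosen small. Suppose a linear controller has factor $M\le N$; otherwise there is nothing to prove. Letting $p\to1$ and $p\to\infty$ shows that its fuel and peak are at most $M$ times those of any bounded, compactly supported competitor.

Fix a smooth $\psi$ supported in $(0,1)$ with integral one. Put $q_k(s)=\prod_{i\ne k}(s-\lambda_i)$ and
$$\tilde u_k=\frac{q_k(d/dt)}{q_k(\lambda_k)}\big[\sigma_k\psi(\sigma_kt)e^{\lambda_kt}\big].$$
This complex control has moment one at $\lambda_k$ and zero at every other eigenvalue. The eigenvalues are bounded in terms of $N$ and are at least distance one apart. Hence
$$\|\tilde u_k\|_\infty\le C_N\sigma_k,\qquad\|\tilde u_k\|_1\le C_N,$$
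with $C_N$ independent of $\delta$.

Let $u_k$ be the response of the complexified controller to the same moment vector. Comparing real and imaginary parts gives
$$\|u_k\|_\infty\le2NC_N\sigma_k,\qquad\int|u_k|e^{-\sigma_kt}dt\ge1. \tag{15}$$

For $\theta\in[0,2\pi]$, consider the real initial state with required moments $e^{-jk\theta}$. A sufficiently narrow pulse of unit area at time $\theta$ matches each moment within $7\delta$. Correcting it with the $\tilde u_k$ gives a competitor with fuel at most $1+14NC_N\delta$, which is at most $2$ for small $\delta$.

By linearity, the controller's response to this state is $u^\theta=\sum_ke^{-jk\theta}u_k$, and $\|u^\theta\|_1\le2M$. Put
$$U(t)=\frac1{2\pi}\int_0^{2\pi}|u^\theta(t)|\,d\theta.$$
Then $\int U\,dt\le2M$. Also $U\ge|u_k|$ for every $k$, because $u_k(t)$ is a Fourier coefficient of $\theta\mapsto u^\theta(t)$.

Let $\alpha=1/(8NC_N)$ and $\beta=\ln8N$. In the integral in (15), the times before $\alpha/\sigma_k$ contribute at most $1/4$. The times after $\beta/\sigma_k$ contribute at most $2Ne^{-\beta}=1/4$. Hence
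$$\int_{\alpha/\sigma_k}^{\beta/\sigma_k}U\,dt\ge\frac12,\qquad k=1,\dots,N.$$
These intervals are disjoint when $\delta<\alpha/\beta$. Therefore $N/2\le2M$. ∎

## 7. Conclusions

For linear time-invariant plants under the standard LQR assumptions, knowing the convex cost in advance is worth a factor of order $\sqrt n$ in the worst case. Linear controllers cannot attain this order over all costs. When the expander stays in a fixed sector $[p,p']$, the ordinary LQR gain already has the best possible exponent.

Two questions remain open: whether a static nonlinear feedback attains the factor in Theorem 1, and whether some linear controller removes the logarithm from Theorem 2(2).
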